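# WHEN THE SEQUENTIAL SUBSPACE METHOD FINDS THE SMALLEST EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theory of the sequential subspace method (SSM) assumes that each subspace contains an eigenvector for the smallest eigenvalue, yet SSM is also the tool used to compute that eigenvector. We determine when this computation succeeds in exact arithmetic. Suppose that a quadratic form is minimized over the unit sphere in a sequence of Krylov spaces, each containing the current iterate, and that the starting vector is not orthogonal to the lowest eigenspace. The spaces may be rational, with arbitrary poles off the spectrum. Unless the iteration terminates at a global minimizer, it converges to the global minimum if and only if the squared cosines of the angles between the gradients and the subspaces have a divergent sum. In particular, SSM based on the iterate, the gradient, and the sequential quadratic programming iterate finds the smallest eigenvalue for every sequence of multipliers that keeps the linear systems nonsingular. An iteration bound is obtained for the least squares multiplier. When the cost has a linear term, the same method can converge to a nonglobal minimizer from an open set of starting points.

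**Key words.** sequential subspace method, trust region subproblem, symmetric eigenvalue problem, rational Krylov space, global convergence, Zoutendijk condition

**AMS subject classifications.** 65F15, 90C20, 90C26

## 1. Introduction.

Our subject is the sphere constrained problem

$$\text{minimize } f(x)=x^{\mathsf T}Ax-2b^{\mathsf T}x\quad\text{subject to }\|x\|=1,\tag{1.1}$$

where $A$ is a real symmetric $n\times n$ matrix and the norm is Euclidean. The sequential subspace method (SSM) of Hager [8] obtains $x_{k+1}$ by solving (1.1) in a small subspace $\mathcal S_k$. This subspace contains the sequential quadratic programming (SQP) iterate $x_{\rm SQP}=x_k+z$, defined for a multiplier estimate $\mu_k$ by

$$(A+\mu_kI)z+\nu x_k=b-(A+\mu_kI)x_k,\qquad x_k^{\mathsf T}z=0.\tag{1.2}$$

The basic estimate is the least squares multiplier $\mu_k=\rho(x_k)$, where $\rho(x)=(b-Ax)^{\mathsf T}x$. Local convergence is analyzed in [8]. Hager and Park [9] prove convergence to a global minimizer when $\mathcal S_k$ contains $x_k$, the gradient, and an eigenvector for the smallest eigenvalue $\lambda_1$ of $A$. The extension to Stiefel manifolds in [4] also places lowest eigenvectors in the subspaces.

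Such an eigenvector is seldom known. In [8, section 4.2] it is estimated by applying SSM to

$$\text{minimize } x^{\mathsf T}Ax\quad\text{subject to }\|x\|=1.\tag{1.3}$$

Here the theorem of [9] gives no information, since its hypothesis puts a solution in the subspace. We ask whether SSM solves (1.3) without that help.

If $b=0$ and both $A+\mu_kI$ and the system (1.2) are nonsingular, then $x_{\rm SQP}$ is a nonzero multiple of $(A+\mu_kI)^{-1}x_k$. The iterate, the gradient, and the SQP iterate therefore span

$$\mathcal S_k=\operatorname{span}\{x_k,\ Ax_k,\ (A+\mu_kI)^{-1}x_k\}.\tag{1.4}$$

We take (1.4) as the definition of $\mathcal S_k$ whenever $A+\mu_kI$ is nonsingular, and we omit the last vector otherwise.

For subspaces generated by polynomials in $A$ applied to $x_k$, the answer is classical. Hestenes and Karush [10] and Karush [11] prove convergence to $\lambda_1$ from any vector not orthogonal to its eigenspace. Sorensen [16] and Aishima [1] treat more general restarts. In the classical argument, the component along $\lambda_1$ cannot shrink relative to the component along a supposed higher limit $\lambda_j$. A pole $-\mu_k$ near $\lambda_j$ destroys this property, because it multiplies that ratio by the small factor $|\lambda_j+\mu_k|/|\lambda_1+\mu_k|$. Indeed, the Rayleigh quotient iteration is attracted to every eigenspace [12].

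For subspace methods with shifted solves, including the Jacobi–Davidson method [15] and the rational Krylov method [13], the closest published results known to us are those of Aishima [1, 2], which build on Crouzeix, Philippe, and Sadkane [5]. They give convergence to an eigenvalue, without showing that it is the desired one.

We give a necessary and sufficient condition that applies to every sequence of Krylov spaces, polynomial or rational, with $x_k\in\mathcal S_k$. Let $c_k$ be the cosine of the angle between $\mathcal S_k$ and the gradient on the sphere at $x_k$. For a general smooth function, Zoutendijk's condition $\sum c_k^2=\infty$ yields only a stationary limit point [17]. For (1.3), started from a vector not orthogonal to the lowest eigenspace, we show that it characterizes convergence to the *global* minimum, apart from finite termination there. In particular, no choice of multipliers in (1.4) leads to a wrong eigenvalue.

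The proof follows the zeros of the resolvent form of the gradient. Below the current cost these zeros can only move to the right, whatever the poles are, and the distance they travel controls $\sum c_k^2$. Section 2 analyzes one iteration, and section 3 proves the characterization. Section 4 bounds the number of iterations when $\mu_k=\rho(x_k)$. Section 5 shows that the conclusion can fail when $b\ne0$. Throughout, the arithmetic and the linear solves are exact.

## 2. Minimization over a Krylov space.

Let $\lambda_1<\dots<\lambda_m$ be the *distinct* eigenvalues of $A$, with $m\ge2$, and let $P_i$ be the orthogonal projection onto the eigenspace of $\lambda_i$. Set

$$L=\lambda_m-\lambda_1,\qquad \gamma=\min_i(\lambda_{i+1}-\lambda_i).$$

For a unit vector $x$, define $\theta(x)=x^{\mathsf T}Ax$ and $g(x)=(A-\theta(x)I)x$. Thus $g(x)$ is half the gradient of the cost on the sphere. Expanding in eigenvectors gives

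$$\|g(x)\|\ge\min\{|\lambda_i-\theta(x)|:P_ix\ne0\},\qquad \|g(x)\|^2\le\|(A-\lambda_1I)x\|^2\le L(\theta(x)-\lambda_1).\tag{2.1}$$

A *Krylov space* is a subspace $\operatorname{span}\{v,Av,\dots,A^{l-1}v\}$, where $v$ and $l$ are arbitrary. Rational Krylov spaces are included: for (1.4), take $v=(A+\mu_kI)^{-1}x_k$ and $l=3$. Adding a multiple of $I$ to $A$ changes neither the Krylov spaces nor the minimizers over them, so we may translate any eigenvalue to zero.

In this section $\mathcal S$ is a Krylov space containing a unit vector $x$, and $\Pi$ is the orthogonal projection onto $\mathcal S$. Let $B$ be the restriction of $\Pi A$ to $\mathcal S$, and let $x_+$ solve (1.3) in $\mathcal S$. We write $\theta,g$ for $\theta(x),g(x)$ and $\theta_+,g_+$ for $\theta(x_+),g(x_+)$. The first lemma collects standard facts about the Rayleigh–Ritz procedure.

**LEMMA 2.1.**

(a) *If $\lambda_i\le\theta_+$ and $P_i\mathcal S\ne\{0\}$, then $P_ix_+\ne0$.*

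(b) *If $g_+\ne0$, then every vector in $\mathcal S+A\mathcal S$ orthogonal to $\mathcal S$ is a multiple of $g_+$.*

(c) *We have $\theta-\theta_+\ge\|\Pi g\|^2/L$. If $\theta<\lambda_2$, then also $\theta-\theta_+\le\|\Pi g\|^2/(\lambda_2-\theta)$.*

*Proof.* Let $v$ generate $\mathcal S$, and let $l=\dim\mathcal S$. For polynomials $p$ of degree less than $l$, we have $p(B)v=p(A)v$. Hence $v$ is cyclic for $B$, and the eigenvalues $\theta_+=\vartheta_1<\dots<\vartheta_l$ of $B$ are simple. Moreover, $x_+$ is a nonzero multiple of $\prod_{j\ge2}(A-\vartheta_jI)v$. Since $P_i\mathcal S$ is spanned by $P_iv$, this proves (a).

Part (b) holds because $\dim(\mathcal S+A\mathcal S)\le l+1$ and $g_+\perp\mathcal S$.

For (c), let $w\in\mathcal S$ be a unit vector orthogonal to $x$. The minimum $\theta'$ and the maximum $\theta''$ of the cost on the unit circle of $\operatorname{span}\{x,w\}$ satisfy

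$$(\theta-\theta')(\theta''-\theta)=(w^{\mathsf T}g)^2.$$

Taking $w$ parallel to $\Pi g$ gives the first bound. For the second, we may assume $x_+\ne\pm x$ and use the plane $\operatorname{span}\{x,x_+\}$, where $\theta'=\theta_+$. Since $\dim P_1\mathcal S\le1$, this plane contains a unit vector annihilated by $P_1$. Hence $\theta''\ge\lambda_2$. □

When $g\ne0$, define $c=\|\Pi g\|/\|g\|$ and

$$h(t)=\frac{g^{\mathsf T}(A-tI)^{-1}g}{\|g\|^2}=\sum_{i=1}^m\frac{w_i}{\lambda_i-t},\qquad w_i=\frac{\|P_ig\|^2}{\|g\|^2}.\tag{2.2}$$

The weights sum to one, and $h$ is strictly increasing between consecutive eigenvalues. Since $h$ depends only on the direction of $g$, it does not degenerate as $x$ approaches an eigenvector. Let $h_+$ be the function associated with $g_+$.

The next lemma combines two known ingredients: the error formula for Galerkin approximation of a resolvent form [7], and the collinearity of Galerkin residuals for shifted systems [14].

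**LEMMA 2.2.** *Suppose that $g\neq0$, $g_+\ne0$, and $t\in(\lambda_1,\theta_+)$ is not an eigenvalue of $A$. If $h_+(t)\ge0$, then $h(t)\ge c^2/L$.*

*Proof.* The eigenvalues of $B-tI$ lie in $(0,L]$. Let $d=(B-tI)^{-1}\Pi g\in\mathcal S$. The vector $g-(A-tI)d$ is orthogonal to $\mathcal S$, and it belongs to $\mathcal S+A\mathcal S$ because $x\in\mathcal S$. By Lemma 2.1(b),

$$g=(A-tI)d+sg_+$$

for some scalar $s$. Since $d^{\mathsf T}g_+=0$, we obtain

$$\|g\|^2h(t)=d^{\mathsf T}(A-tI)d+s^2\|g_+\|^2h_+(t).$$

The first term on the right equals $(\Pi g)^{\mathsf T}(B-tI)^{-1}\Pi g$, which is at least $\|\Pi g\|^2/L$. □

We also need to describe $h$ just to the left of an eigenvalue when the cost lies slightly above that eigenvalue.

**LEMMA 2.3.** *Suppose that $\lambda_j=0$, $0\le\theta\le\gamma/4$, and $0<\|g\|\le\gamma/4$. Let $\tilde h$ be the sum in (2.2) with the term $i=j$ removed. For $-\gamma/2\le t\le0$, we have*

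$$0\le\tilde h'(t)\le\frac4{\gamma^2}\qquad\text{and}\qquad\tilde h(t)\ge\frac{\theta}{2\|g\|^2}-\frac{4|t|}{\gamma^2}.$$

*Proof.* The derivative bound holds because $|\lambda_i-t|\ge\gamma/2$ for $i\ne j$. It remains to estimate $\tilde h(0)$. Put $\xi_i=\|P_ix\|^2$ and $E=\sum_{i\ne j}\xi_i$. From $\|g\|^2\ge(3\gamma/4)^2E$ we get $E\le1/9$. Since $\sum_{i\neq j}\xi_i\lambda_i=\theta$,

$$\|g\|^2\tilde h(0)=\sum_{i\ne j}\frac{\xi_i(\lambda_i-\theta)^2}{\lambda_i}=\theta-2\theta E+\theta^2\sum_{i\ne j}\frac{\xi_i}{\lambda_i}\ge\theta\Big(1-\frac29-\frac1{36}\Big)\ge\frac\theta2.\qquad\square$$

## 3. Arbitrary Krylov spaces; global convergence.

Starting from a unit vector $x_0$, let $x_{k+1}$ solve

$$\text{minimize } x^{\mathsf T}Ax\quad\text{subject to }\|x\|=1,\quad x\in\mathcal S_k.\tag{3.1}$$

We denote by $\theta_k$, $g_k$, $c_k$, and $h_k$ the quantities of section 2 for $x=x_k$ and $\mathcal S=\mathcal S_k$. Note that $\theta_k\to\lambda_1$ exactly when the distance from $x_k$ to the solution set of (1.3) tends to zero.

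**THEOREM 3.1.** *Suppose that $P_1x_0\ne0$ and that each $\mathcal S_k$ is a Krylov space containing $x_k$. If $g_k=0$ for some $k$, then $x_k$ solves (1.3). If $g_k\ne0$ for every $k$, then*

$$\lim_{k\to\infty}\theta_k=\lambda_1\quad\text{if and only if}\quad\sum_{k=0}^\infty c_k^2=\infty.$$

The dimensions and the poles of the subspaces may change at every iteration and may depend on the iterates in any way. Before the proof, we record some consequences.

**COROLLARY 3.2.** *If $P_1x_0\ne0$, then $\theta_k\to\lambda_1$ in each of the following cases.*

(a) *$\mathcal S_k$ is given by (1.4), with an arbitrary real sequence $\mu_k$.*

(b) *Each $\mathcal S_k$ is a Krylov space containing $x_k$, and $Ax_k\in\mathcal S_k$ for infinitely many $k$.*

(c) *$\mathcal S_k=\operatorname{span}\{x_k,R_kx_k,R_k^2x_k\}$, where the inverses $R_k=(A+\mu_kI)^{-1}$ exist and their condition numbers $\kappa_k$ satisfy $\sum\kappa_k^{-2}=\infty$.*

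*Proof.* If $Ax_k\in\mathcal S_k$, then $c_k=1$, which gives (a) and (b). In (c), we have $R_k^2g_k=R_kx_k-(\mu_k+\theta_k)R_k^2x_k\in\mathcal S_k$. Therefore

$$c_k\ge\frac{\|R_kg_k\|^2}{\|g_k\|\,\|R_k^2g_k\|}\ge\frac1{\kappa_k}.\qquad\square$$

Case (c) includes a fixed pole placed arbitrarily close to an interior eigenvalue.

We turn to the proof of Theorem 3.1. Since $x_k\in\mathcal S_k$, the sequence $\theta_k$ is nonincreasing. By Lemma 2.1(a) and induction, $P_1x_k\ne0$ for all $k$. An iterate with $g_k=0$ is therefore an eigenvector for $\lambda_1$. In the next two subsections we assume the hypotheses of the theorem and that $g_k\ne0$ for every $k$.

### 3.1. Necessity of the angle condition.

**LEMMA 3.3.** *If $\theta_k\to\lambda_1$, then $\sum c_k^2=\infty$.*

*Proof.* Let $\delta_k=\theta_k-\lambda_1>0$. Once $\delta_k\le\gamma/2$, Lemma 2.1(c) and (2.1) give

$$\delta_{k+1}\ge\Big(1-\frac{2L}\gamma c_k^2\Big)\delta_k.$$

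If $\sum c_k^2$ were finite, a tail of the product of these factors would be positive, and $\delta_k$ could not tend to zero. □

### 3.2. Sufficiency of the angle condition.

**LEMMA 3.4.** *If $\lim\theta_k>\lambda_1$, then $\sum c_k^2<\infty$.*

*Proof.* Summing the first bound in Lemma 2.1(c) gives

$$\sum_kc_k^2\|g_k\|^2<\infty.\tag{3.2}$$

If the limit of $\theta_k$ is not an eigenvalue, then $\|g_k\|$ is eventually bounded away from zero by (2.1), and we are done. So assume that the limit is $\lambda_j$ with $j\ge2$, and translate so that $\lambda_j=0$.

Let $i<j$ be the largest index such that $P_ix_K\ne0$ for some $K$. It exists because $P_1x_0\neq0$. By Lemma 2.1(a), $P_ix_k\ne0$ for all $k\ge K$, and every $\mathcal S_k$ is orthogonal to the eigenspaces of $\lambda_{i+1},\dots,\lambda_{j-1}$. Restrict $A$ to the orthogonal complement of those eigenspaces. This changes neither the iterates nor $L$, and the gaps between eigenvalues remain at least $\gamma$. We may therefore assume that $J=(\lambda_i,0)$ contains no eigenvalue.

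For $k\ge K$ we have $P_ig_k=(\lambda_i-\theta_k)P_ix_k\ne0$. Thus $h_k$ increases on $J$ and tends to $-\infty$ at its left endpoint. Let $\tau_k$ be the zero of $h_k$ in $J$, and put $\tau_k=0$ if there is none. Lemma 2.2 shows that

$$h_k(\tau_{k+1})\ge c_k^2/L\qquad\text{whenever }\tau_{k+1}<0.\tag{3.3}$$

In particular, $\tau_k\le\tau_{k+1}$ for all $k\geq K$. There are two cases.

*Case 1: $\lim\tau_k<0$.* All the $\tau_k$ lie in a compact subinterval of $J$. On that interval, the derivatives of all functions of the form (2.2) have a common bound $C$. By (3.3),

$$c_k^2\le L\big(h_k(\tau_{k+1})-h_k(\tau_k)\big)\le LC(\tau_{k+1}-\tau_k),$$

and the right side is summable.

*Case 2: $\lim\tau_k=0$.* By (3.2), the indices with $\|g_k\|>\gamma/4$ make a finite contribution to $\sum c_k^2$. If $\theta_k=0$, then $c_k=0$ by Lemma 2.1(c). All but finitely many of the remaining indices satisfy

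$$0<\theta_k\le\gamma/4,\qquad\|g_k\|\le\gamma/4,\qquad\tau_k\ge-\gamma/2.$$

It suffices to prove, for these indices, that

$$c_k^2\le\frac{16L}{\gamma^2}(\tau_{k+1}-\tau_k).\tag{3.4}$$

Write $\tau=\tau_k$ and $\tau'=\tau_{k+1}$. On $J$ we have $h_k(t)=w_j/|t|+\tilde h(t)$. Lemma 2.3 gives $\tilde h(0)>0$, so $\tau<0$ and

$$0=h_k(\tau)\ge\frac{w_j}{|\tau|}+\frac{\theta_k}{2\|g_k\|^2}-\frac{4|\tau|}{\gamma^2}.$$

Consequently,

$$w_j\le\frac{4\tau^2}{\gamma^2}\qquad\text{and}\qquad\frac{\theta_k}{\|g_k\|^2}\le\frac{8|\tau|}{\gamma^2}.\tag{3.5}$$

If $|\tau'|\le|\tau|/2$, then Lemma 2.1(c), the inequality $\theta_{k+1}\ge0$, and (3.5) give

$$\frac{c_k^2}L\le\frac{\theta_k}{\|g_k\|^2}\le\frac{16}{\gamma^2}(\tau'-\tau).$$

If $|\tau'|>|\tau|/2$, then (3.3), Lemma 2.3, and (3.5) give

$$\frac{c_k^2}L\le h_k(\tau')-h_k(\tau)\le\Big(\frac{w_j}{|\tau||\tau'|}+\frac4{\gamma^2}\Big)(\tau'-\tau)\le\frac{12}{\gamma^2}(\tau'-\tau).$$

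This establishes (3.4). □

Theorem 3.1 follows from Lemmas 3.3 and 3.4.

*Remark.* A pole may be arbitrarily close to an eigenvalue, but equality must be excluded. Let $A=\operatorname{diag}(0,1,2,3)$, let $x_0$ be parallel to $(\alpha,1,1,1)$ with $\alpha\neq0$ small, and take $\mu_0=-1$. Then (1.2) makes $x_{\rm SQP}$ a multiple of the coordinate vector $e_2$. The span of $x_0$, $Ax_0$, and $x_{\rm SQP}$ is generated by $e_2$, $(\alpha,0,1,1)$, and $(0,0,2,3)$. Its minimizers are $\pm e_2$, which belong to the wrong eigenvalue.

## 4. The least squares multiplier.

When $b=0$, the least squares multiplier is $\rho(x_k)=-\theta_k$, and SSM is locally cubically convergent [8, (3.8)]. We now bound the number of iterations from an arbitrary start. The starting vector enters only through its component in the lowest eigenspace.

**THEOREM 4.1.** *Suppose that $a=\|P_1x_0\|>0$ and that $\mathcal S_k$ is given by (1.4) with $\mu_k=-\theta_k$. There is a constant $C$, depending only on $\lambda_1,\dots,\lambda_m$, such that for $0<\epsilon\le1/e$ we have $\theta_k-\lambda_1\le\epsilon\gamma$ whenever*

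$$k\ge\frac{10L}{\lambda_2-\lambda_1}\ln\frac1a+\log_3\ln\frac1\epsilon+C.$$

The first term has the same order as the time needed by the shifted power method to amplify a component of size $a$. The constant $C$ supplied by the proof is large when the eigenvalues are clustered.

Throughout this section, $C$ denotes constants depending only on the eigenvalues, and

$$\gamma_1=\lambda_2-\lambda_1,\qquad\eta=\frac{\gamma^2}{16L}\le\frac\gamma{16}.$$

The main task is to limit the time that $\theta_k$ spends within $\eta$ of a wrong eigenvalue.

### 4.1. Costs just above an eigenvalue.

The following lemma holds for arbitrary multipliers.

**LEMMA 4.2.** *Suppose that $a=\|P_1x_0\|>0$ and that each $\mathcal S_k$ is a Krylov space containing $x_k$ and $Ax_k$. There is an integer $N\le10(L/\gamma_1)\ln(1/a)+C$ such that, for $k\ge N$ and $j\ge2$,*

$$\lambda_j\le\theta_k\le\lambda_j+\eta\quad\text{implies}\quad\theta_{k+1}<\lambda_j.$$

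*Proof.* It suffices to treat one index $j$, and we may assume $\theta_0\ge\lambda_j$. We construct points $\lambda_1<t_0<\dots<t_N=\lambda_j-\eta$, none of them an eigenvalue, such that $h_0(t_0)<0$ and

$$h(t_p)<0\quad\text{implies}\quad h(t_{p+1})<1/L\tag{4.1}$$

for every function $h$ of the form (2.2). For the construction, translate so that $\lambda_1=0$.

By (2.1), the weight of $\lambda_1$ in $h_0$ is

$$w=\frac{\theta_0^2a^2}{\|g_0\|^2}\ge\frac{a^2\gamma_1}L.$$

Take $t_0=w\gamma_1/4$, so that $h_0(t_0)\le-4/\gamma_1+4/(3\gamma_1)<0$. For $0<t<t'\le\gamma_1/2$, we have

$$h(t')-\frac t{t'}h(t)=\frac{t'-t}{t'}\sum_{i\ge2}\frac{w_i\lambda_i}{(\lambda_i-t)(\lambda_i-t')}\le\frac4{\gamma_1}\cdot\frac{t'-t}{t'}.$$

Hence (4.1) holds for $t_{p+1}=\min\{(1+\gamma_1/(4L))t_p,\ \gamma_1/2\}$. Since $\ln(1+u)\ge4u/5$ on $[0,1/4]$, the point $\gamma_1/2$ is reached in at most

$$1+\frac{5L}{\gamma_1}\ln\frac2w\le\frac{10L}{\gamma_1}\ln\frac1a+C$$

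steps.

From $\gamma_1/2$ to $\lambda_j-\eta$ we use the identity

$$h(t')-h(t)=\sum_i\frac{w_i(t'-t)}{(\lambda_i-t)(\lambda_i-t')}.$$

If $t$ and $t'$ are at distance at least $\eta$ from the spectrum and $0<t'-t\le\eta^2/L$, the right side is at most $1/L$. We cross each intermediate eigenvalue $\lambda_q$ in a single step from $\lambda_q-\eta$ to $\lambda_q+\eta$. In that step the term $i=q$ is nonpositive, and the other terms sum to at most $2\eta/(\gamma^2-\eta^2)<1/L$. Thus at most $C$ further points complete the construction.

Now $c_k=1$, and $g_k\ne0$ as long as $\theta_k>\lambda_1$. Suppose that $\theta_{k+1}\ge\lambda_j$. By (4.1) and Lemma 2.2, $h_k(t_p)<0$ implies $h_{k+1}(t_{p+1})<0$ for $p<N$. By Lemma 2.2 alone, $h_k(t_N)<0$ implies $h_{k+1}(t_N)<0$. Induction gives

$$h_k(\lambda_j-\eta)<0\qquad\text{if }k\ge N\text{ and }\theta_k\ge\lambda_j.\tag{4.2}$$

Finally, translate so that $\lambda_j=0$, and suppose that $0\le\theta_{k+1}\le\theta_k\le\eta$ for some $k\ge N$. Lemma 2.1(c) gives $\|g_k\|^2\le L\theta_k\le\gamma^2/16$. Hence Lemma 2.3 applies, and

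$$h_k(-\eta)\ge\tilde h(-\eta)\ge\frac1{2L}-\frac{4\eta}{\gamma^2}=\frac1{4L}>0.$$

This contradicts (4.2). □

### 4.2. Costs just below an eigenvalue.

**LEMMA 4.3.** *Let $\mathcal S_k$ be given by (1.4) with $\mu_k=-\theta_k$. If $\lambda_j-\eta\le\theta_k<\lambda_j$, then $\theta_{k+1}<\lambda_j-\eta$.*

*Proof.* Translate so that $\lambda_j=0$. Put $y=(A-\theta_kI)^{-1}x_k$ and

$$u=Ay=x_k+\theta_ky.$$

Both $u$ and $Au=Ax_k+\theta_ku$ belong to $\mathcal S_k$. Also, $P_ju=0$, and $u\ne0$ because $\theta_k\ne0$.

The factor $\lambda_i/(\lambda_i-\theta_k)$ lies in $(0,1)$ for positive $\lambda_i$ and exceeds one for negative $\lambda_i$. Therefore $u^{\mathsf T}Au\le x_k^{\mathsf T}Ax_k<0$.

Let $\hat u=u/\|u\|$. If $\theta(\hat u)\le-\gamma/2$, the conclusion follows. Otherwise (2.1) gives $\|g(\hat u)\|\ge\gamma/2$, and Lemma 2.1(c) for $\operatorname{span}\{u,Au\}$ gives

$$\theta_{k+1}\le\theta(\hat u)-\frac{\gamma^2}{4L}<-\eta.\qquad\square$$

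*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, for each $j\ge2$ at most two indices $k\ge N$ satisfy $|\theta_k-\lambda_j|\le\eta$. When $\theta_k$ is farther than $\eta$ from the spectrum, (2.1) and Lemma 2.1(c) show that the cost falls by at least $\eta^2/L$. Hence $\theta_k\le\lambda_1+\eta$ for $k\ge N+2m+L^2/\eta^2$.

Translate so that $\lambda_1=0$, and suppose that $0<\theta_k\le\eta$. Then $\|x_k-P_1x_k\|^2\le\theta_k/\gamma\le1/16$. The vector $y=(A-\theta_kI)^{-1}x_k\in\mathcal S_k$ satisfies

$$y^{\mathsf T}Ay\le\Big(\frac{16}{15}\Big)^2\frac{\theta_k}{\gamma^2},\qquad\|y\|^2\ge\frac{15}{16\,\theta_k^2}.$$

It follows that $2\theta_{k+1}/\gamma\le(2\theta_k/\gamma)^3$. Since $2\theta_k/\gamma\le1/8<1/e$, we obtain $\theta_{k+p}\le\gamma\exp(-3^p)$ for all $p\ge0$. □

These results do not say that a small residual identifies $\lambda_1$. A stopping test based only on $\|g_k\|$ may be satisfied while the iterates are passing a higher eigenvalue.

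## 5. Problems with a linear term.

We return to (1.1) and write $G(x)=b-(A+\rho(x)I)x$. By [8, Lemma 2.1], a unit vector $x$ is a global minimizer if and only if $G(x)=0$ and $A+\rho(x)I$ is positive semidefinite. The counterpart of (1.4) is

$$\mathcal S_k=\operatorname{span}\{x_k,\ b-Ax_k,\ x_{\rm SQP}\},\qquad\mu_k=\rho(x_k).\tag{5.1}$$

For $b\ne0$ this need not be a Krylov space, so Lemma 2.1(b) is no longer available. The following example shows that global convergence itself can be lost. It uses a two-step cycle of directions of the kind found by Akaike [3] and Forsythe [6] for gradient methods.

**THEOREM 5.1.** *Let $\bar x=(1,0,0,0)^{\mathsf T}$ and*

$$A=\begin{bmatrix}3/2&0&2&0\\0&1&0&0\\2&0&2&0\\0&0&0&3\end{bmatrix},\qquad b=A\bar x.$$

*Then $\bar x$ is a local but not a global minimizer of (1.1). SSM with the subspaces (5.1) converges to $\bar x$ from a nonempty open subset of the sphere.*

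*Proof.* We have $G(\bar x)=0$, $\rho(\bar x)=0$, and

$$f(x)-f(\bar x)=(x-\bar x)^{\mathsf T}A(x-\bar x).\tag{5.2}$$

Identify the tangent space at $\bar x$ with $\mathbf R^3$. The corresponding block of $A$ is $D=\operatorname{diag}(1,2,3)$, so $\bar x$ is a strict local minimizer. It is not global, because the principal minor of $A$ in rows 1 and 3 equals $-1$.

For nonzero $u\in\mathbf R^3$, let $\mathcal H(u)$ be the hyperplane with normal $(0,u)$. Minimizing the quadratic form over the vectors $(1,y)$ with $y\perp u$ shows that $A$ is positive definite on $\mathcal H(u)$ exactly when

$$\frac32>2-\frac{u_2^2}{u^{\mathsf T}D^{-1}u}.$$

This holds for $d=(1,1,1)$ and $d'=(1,-4,3)$, where the right side equals $16/11$ and $2/3$, respectively.

Regard directions in $\mathbf R^3$ as points of the projective plane, and define $\Psi(u)=u\times D^{-1}u$. This map is smooth near $d$ and $d'$ and exchanges them. Since $u$ is orthogonal to both $\Psi(u)$ and $D^{-1}\Psi(u)$, we have

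$$\Psi(\Psi(u))=u\tag{5.3}$$

near these two directions. Choose a compact neighborhood $U$ of $d$ so small that, on $U\cup\Psi(U)$, the map $\Psi$ is smooth and $A$ is uniformly positive definite on $\mathcal H(u)$.

Consider one iteration from a unit vector $x$ with $\epsilon=\|x-\bar x\|>0$ small. If $y$ consists of the last three components of $x$, then

$$G(x)=-(0,Dy)+O(\epsilon^2),\qquad z=-(0,y)+O(\epsilon^2),\tag{5.4}$$

where $z$ solves (1.2). In particular, $G(x)\ne0$ and $x_{\rm SQP}=\bar x+O(\epsilon^2)$.

Let $u(x)$ be the direction of the last three components of $G(x)$, and suppose that $u(x)\in U\cup\Psi(U)$. The subspace (5.1) equals $\mathcal S=\operatorname{span}\{x,G(x),z\}$. By (5.4), it is a hyperplane within angle $O(\epsilon)$ of $\mathcal H(\Psi(u(x)))$. Hence $A$ is uniformly positive definite on $\mathcal S$.

Let $x_+$ be the new iterate, and put $p=x_{\rm SQP}/\|x_{\rm SQP}\|=\bar x+O(\epsilon^2)$. The inequality $f(x_+)\le f(p)$ and (5.2) give

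$$(x_+-p)^{\mathsf T}A(x_+-p)\le-2(x_+-p)^{\mathsf T}A(p-\bar x).$$

Since $x_+-p\in\mathcal S$, it follows that $\|x_+-\bar x\|=O(\epsilon^2)$. If $x_+=\bar x$, the iteration remains there, because the next subspace is $\operatorname{span}\{\bar x\}$ and $f(\bar x)<f(-\bar x)$. Otherwise $G(x_+)$ is nonzero and, by optimality, normal to $\mathcal S$. In that case

$$u(x_+)=\Psi(u(x))+O(\epsilon).\tag{5.5}$$

Let $\epsilon_k=\|x_k-\bar x\|$, with $\epsilon_0$ small. As long as the directions stay in $U\cup\Psi(U)$, we have $\epsilon_{k+1}\le\epsilon_k/2$, and (5.3) and (5.5) give $u(x_{k+2})=u(x_k)+O(\epsilon_k)$. The even and odd directions thus stay within $O(\epsilon_0)$ of $u(x_0)$ and $\Psi(u(x_0))$, respectively.

If $\epsilon_0$ is small enough and $u(x_0)$ is close enough to $d$, induction keeps all directions in $U\cup\Psi(U)$, and $x_k\to\bar x$. By (5.4), these conditions on $x_0$ define a nonempty open set. □

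Thus the eigenvector in the theorem of Hager and Park cannot simply be omitted. It can, however, be replaced by the iterates of a separate SSM run, through an argument along the lines of [9].

**COROLLARY 5.2.** *Let $v_k$ be the iterates of any method in Corollary 3.2, with $P_1v_0\ne0$. If the $k$th subspace used for (1.1) contains $x_k$, $b-Ax_k$, and $v_k$, then every limit point of $x_k$ is a global minimizer of (1.1).*

*Proof.* A line search along the great circle through $x_k$ in the direction $G(x_k)$ lowers $f$ by at least a fixed multiple of $\|G(x_k)\|^2$. Hence $G(x_k)\to0$. The optimality conditions for the subspace problem give $\rho(x_{k+1})+\theta(v_k)\ge0$, and $\theta(v_k)\to\lambda_1$. Every limit point $x$ therefore satisfies $G(x)=0$ and $\rho(x)\ge-\lambda_1$. □

By Corollary 3.2(a), the two runs may share the matrix $A+\mu_kI$, whether or not it is positive definite. Algorithm 4 of [8] instead extracts $x_k$ and $v_k$ from one combined subspace. That subspace need not be a Krylov space, and Theorem 3.1 does not cover it.
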